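# Fisher Information in Sparse Samples of the Critical Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the information that a critical configuration carries about its temperature survives when few spins are read. For the zero-field Ising model on a square torus of $n$ sites at the critical point, $m$ uniformly sampled spins with known positions have Fisher information $\frac{32}{7\pi}n\ln^+(m/n^{1/8})+O(n)$ about the inverse temperature, uniformly in $1\le m\le n$. A sample of $n^\theta$ spins, with $1/8<\theta\le1$, therefore keeps a limiting fraction $(8\theta-1)/7$ of the information in a census, although for $\theta<1/2$ it is unlikely to contain a single pair of neighbours. For these sample sizes the model is locally asymptotically normal at the critical point, and a quadratic statistic gives an asymptotically most powerful one-sided test. The main tool is a lattice estimate that identifies a squared block magnetisation with a multiple of the energy at long distances, uniformly in the block size.

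## 1. Introduction

The energy of an Ising configuration is a sufficient statistic for its temperature. It is a sum over pairs of neighbours, so an observer who reads a few scattered spins appears to lose almost all of it. At infinite temperature this is what happens, and a sample of $m$ out of $n$ spins keeps a fraction of about $(m/n)^2$ of the Fisher information.

Singhania [1] studies inference from a uniform sample of a large system. That paper computes the Fisher information of a sample of shuffled cards. For the critical Ising model it considers the sample mean of local energies, whose variance consists of a sampling term of order $1/m$ and a floor of order $(\ln n)/n$. We put its question about information to its critical system. How much do $m$ sampled spins, used in the best possible way, say about the temperature?

Our main result, Theorem 6.1, is that at the critical point of the square torus

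$$I_n(m)=\frac{32}{7\pi}\,n\ln^+\frac{m}{n^{1/8}}+O(n)\qquad(1\le m\le n).$$

Thus $\sqrt n$ random spins carry asymptotically three sevenths of the information in all $n$ spins. The reason is that the census draws the same amount of information from every dyadic length scale. The sample loses the scales below $(n/m)^{4/7}$ and keeps those above, up to a total error $O(n)$. For $m\ge n^{1/8}$ the same theorem gives the posterior variance of the energy density of a critical configuration. Its mean is $\frac{32}{7\pi}\ln(n/m)/n+O(1/n)$, far below $1/m$ when the sample is sparse.

The closest rigorous results that we know are of two kinds. Galicza and Pete [2] reconstruct the critical magnetisation from a sparse set of spins. Garban and Kupiainen [3] prove that near-critical and critical scaling limits are singular, by collecting evidence from many scales, but their observer sees crossings by random-cluster configurations. In the physics literature, [4, 5] argue from simulation and renormalisation that decimation preserves the Fisher information of relevant parameters. The formula above gives the exact leading loss under random sampling.

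The fusion of two spins into the energy is classical [6] and has been proved in the scaling limit [8]. We need it on the lattice for every block size and every large ratio of distance to block size, with an error that can be summed over distances. This is Theorem 5.3. The need for a finer analysis at such intermediate scales is noted in [7, Remark 1.4].

Section 2 defines the problem and Section 3 collects the tools. Section 4 bounds the information from above, and Section 5 proves the fusion estimate. Section 6 derives the information law and Section 7 the optimal test. Section 8 discusses the assumptions and Section 9 concludes.

## 2. Preliminaries

### 2.1. The model

Each site of the $L\times L$ torus carries a spin $s_x=\pm1$, and $n=L^2$. A configuration has weight $e^{\beta H}$, where $H=\sum_{\langle xy\rangle}s_xs_y$. The symbols $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ and $\|\cdot\|_q$ refer to the torus at $\beta_c=\frac12\ln(1+\sqrt2)$ and include the sampling. We write $\mu$ for the unique critical Gibbs measure on $\mathbb Z^2$.

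Distances are in the supremum norm, and an edge is located at its lower or left endpoint. The box of radius $r$ about $x$ is $B_r(x)$, with $B_r=B_r(0)$, and $\mu_R^\tau$ is the law in $B_R$ given spins $\tau$ on its boundary. A function is *even* if it is invariant under $s\mapsto-s$. For an edge $e=xy$ we set $\varepsilon_e=s_xs_y-\mu[s_xs_y]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless indicated, so we may assume that $L$ is large.

### 2.2. The information in a sample

**Definition 2.1.** Let $S$ be a uniform set of $m$ sites, independent of the spins, and let $Y=(S,(s_x)_{x\in S})$. We write $I_n(m)$ for the Fisher information of $Y$ about $\beta$ at $\beta_c$.

The score of $Y$ is $\mathbb E[H\mid Y]-\mathbb EH$, so

$$I_n(m)=\operatorname{Var}\big(\mathbb E[H\mid Y]\big)=\operatorname{Var}H-\mathbb E\operatorname{Var}(H\mid Y).\tag{1}$$

Samples can be nested, so $I_n(m)$ is non-decreasing in $m$.

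## 3. Methods

### 3.1. Estimates from the literature

We use the Edwards–Sokal coupling, the FKG and Griffiths inequalities, and the following results.

**Specific heat.** The analysis by Ferdinand and Fisher [9] of Kaufman's partition function [10] gives, uniformly for $|\beta-\beta_c|\le1/L$,

$$\operatorname{Var}_\beta H=\tfrac8\pi\,n\ln L+O(n).\tag{2}$$

Only the case $\beta=\beta_c$ is used before Section 7.

**Spin correlations.** By [7, Theorem 1.2 and Remark 1.4], see also [11], we have $\mu_R^+[s_0]\lesssim R^{-1/8}$ and $\mu[s_xs_y]\asymp|x-y|^{-1/4}$. Moreover, let $x_1,\dots,x_4\in\mathbb R^2$ be distinct, with Euclidean distances $d_{ij}$, and let $s_i$ be the spin nearest to $rx_i$. As $r\to\infty$,

$$\left(\frac{\mu[s_1s_2s_3s_4]}{\mu[s_1s_2]\,\mu[s_3s_4]}\right)^2\to\frac{q+q^{-1}}2+\frac{d_{12}d_{34}}{2\sqrt{d_{13}d_{14}d_{23}d_{24}}},\qquad q^2=\frac{d_{13}d_{24}}{d_{14}d_{23}}.\tag{3}$$

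The one-point bound has a standard consequence. Let $A$ lie in a rectangle $b$ with any boundary spins $\tau$, and let $d_x$ be the distance from $x$ to $(A\setminus\{x\})\cup b^c$. Conditioning on the boundaries of the boxes $B_{\lfloor d_x/2\rfloor}(x)$ gives

$$\Big|\mathbb E^\tau\prod_{x\in A}s_x\Big|\le\prod_{x\in A}Cd_x^{-1/8}.\tag{4}$$

**Random-cluster estimates.** Let $\phi$ be the critical FK-Ising measure on $\mathbb Z^2$. If $R\ge4r$, $g$ depends on the edges of $B_r$, and the event $A$ depends on edges outside $B_R$, then

$$\big|\phi[g\mid A]-\phi[g]\big|\lesssim(r/R)\,\phi|g|.\tag{5}$$

This is [12, Theorem 1.6(ii),(v)], since the influence of the boundary of $B_R$ on a central edge is of order $1/R$ [13]. By [12, Theorem 1.6(iv)] and quasi-multiplicativity [14], there is $c>0$ such that

$$\phi\big[\text{two distinct clusters of the annulus }B_R\setminus B_r\text{ cross it}\big]\lesssim(r/R)^{1+c}.\tag{6}$$

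Finally, an annulus of fixed aspect ratio contains a dual circuit with probability bounded below, under any boundary condition [15].

### 3.2. Even observables

**Lemma 3.1.** If $G$ is an even function of the spins in $B_r$, then for all $R\ge r\ge1$ and all $\tau$,

$$\big|\mu_R^\tau[G]-\mu[G]\big|\lesssim(r/R)\,\|G\|_\infty.$$

*Proof.* We may assume that $\|G\|_\infty\le1$ and that $r,R$ are powers of two with $R\ge64r$. The radii $\rho,t$ below are also powers of two. In the Edwards–Sokal coupling of $\mu_R^\tau$, the law $\phi^\tau$ of the edges is the wired measure on $B_R$ conditioned on the event $E$ that no open path joins boundary sites of opposite sign. We first show that, for $\rho\le R/16$ and $g$ depending on the edges of $B_\rho$,

$$\big|\phi^\tau[g]-\phi[g]\big|\lesssim(\rho/R)\,\phi|g|.\tag{7}$$

Let $E_t\supset E$ be the event that $E$ holds after the edges of $B_t$ are closed, and let $\phi'$ be the wired measure conditioned on $E_{R/2}$. Then $\phi'$ is obtained from $\phi$ by conditioning outside $B_{R/2}$, and $\phi^\tau=\phi'[\,\cdot\mid E]$. A dual circuit around $B_{R/2}$ together with $E_{R/2}$ implies $E$. Both events are decreasing, so $\phi'[E]\gtrsim1$ by FKG.

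On $E_t\setminus E$, two distinct clusters of the configuration outside $B_t$ join $B_t$ to $\partial B_R$. By (5) and (6), this crossing event has $\phi'$-probability $O((t/R)^{1+c})$. Now write, under $\phi'$,

$$\mathbf 1_E=1-\sum_{4\rho\le t\le R/4}\mathbf 1_{E_{2t}\setminus E_t}-\mathbf 1_{E_{4\rho}\setminus E}.$$

The event $E_{2t}\setminus E_t$ depends only on edges outside $B_t$. We apply (5) to each term, bounding the last indicator by that of its crossing event, and obtain

$$\big|\phi'[(g-\phi[g])\mathbf 1_E]\big|\lesssim\Big(\frac\rho R+\sum_t\frac\rho t\Big(\frac tR\Big)^{1+c}+\Big(\frac\rho R\Big)^{1+c}\Big)\phi|g|.$$

This proves (7).

Let $g_t$ be the mean of $G$ when the clusters of the configuration restricted to $B_t$ receive independent signs. Let $N_t$ be the event that two of these clusters join $B_r$ to $\partial B_t$. Off $N_t$, at most one cluster meeting $B_r$ has a sign that can be affected from outside. Since $G$ is even, it follows that off $N_t$ we have $g_{2t}=g_t$, and that in both couplings the mean of $G$ given all edges is $g_t$. Apply (7) to $g_r$, to the differences $g_{2t}-g_t$ for $r\le t\le R/32$, and to the indicator of $N_{R/16}$. By (6) the total error is at most a constant times $r/R+\sum_t(t/R)(r/t)^{1+c}\lesssim r/R$. ∎

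Write $G^{(x,\rho)}$ for the conditional mean of $G$ given the spins at distance at least $\rho$ from $x$.

**Definition 3.2.** An even function $G$ of the spins in $B_r(x)$ is *energy-like* at $(x,r)$ if $\mu[G]=0$ and $|G^{(x,2r)}|\lesssim1/r$.

By Lemma 3.1, such a function satisfies $|G^{(x,\rho)}|\lesssim1/\rho$ for all $\rho\ge2r$. Each $\varepsilon_e$ is energy-like with $r=1$.

**Lemma 3.3.** Let $G,G'$ be energy-like at $(x,r)$ and $(x',r)$, with $d=|x-x'|\ge8r$ on the torus. Then

$$|\mathbb EG|\lesssim\frac1L,\qquad|\mathbb E[GG']|\lesssim\frac1{d^2},\qquad\big|\mathbb E[GG']-\mu[GG']\big|\lesssim\frac1{dL},\tag{8}$$

where the pair is lifted to the plane at distance $d$. For every edge $e$ and $1\le R\le L/2$,

$$\sum_{f:\,|f-e|\le R}\mathbb E[\varepsilon_e\varepsilon_f]=\tfrac4\pi\ln R+O(1),\tag{9}$$

and the same holds under $\mu$ for every $R\ge1$.

*Proof.* For the first bound take $\rho=\lfloor L/3\rfloor$. For the others take $\rho=\lfloor d/4\rfloor$. Under either measure, the Markov property lets us replace $GG'$ by $G^{(x,\rho)}G'^{(x',\rho)}$, an even function of size $O(d^{-2})$ in $B_{2d}(x)$. This gives the second bound, and the third when $d>L/10$. When $d\le L/10$, apply Lemma 3.1 to this function.

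By (2) and symmetry, $\sum_f\operatorname{Cov}(\varepsilon_e,\varepsilon_f)=\frac4\pi\ln L+O(1)$. The errors $1/(dL)$ and $L^{-2}$ have bounded sums over the torus. So (9) holds under $\mu$ for $R=L/2$, hence for all $R$ since $L$ is arbitrary. By (8) it then holds on the torus. ∎

## 4. The hidden scales

### 4.1. Information in a grid

For $j\ge2$ let $\ell_j=L/2^j$, and let $\Gamma_j$ be the set of sites with a coordinate of the form $\lfloor i\ell_j\rfloor$. These grids increase with $j$, and they contain every site once $\ell_j\le1$. Conditioning on $\Gamma_j$ means conditioning on its spins. The components of its complement are the *cells* of level $j$, and their spins are independent given $\Gamma_j$. For a cell $b$, let $H_b$ be the sum of $\varepsilon_e$ over the edges touching $b$, and let $h_b=\mathbb E[H_b\mid\Gamma_j]$.

**Lemma 4.1.** If $\ell_j>1/2$, then $\|h_b\|_4\lesssim\ell_j$ and $\mathbb E\operatorname{Var}(H\mid\Gamma_j)=\frac8\pi n\ln\ell_j+O(n)$.

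*Proof.* Write $\ell=\ell_j$. Both claims are clear for bounded $\ell$. Edges at distance less than $4$ from the grid contribute $O(\ell)$ to $h_b$. Divide the others into layers at distance in $[d,2d)$ from the grid, for $d=4,8,\dots$, and let $U_d$ be the sum of $\varepsilon_e^{(e,d/2)}$ over a layer. The contribution of that layer to $h_b$ is $\mathbb E[U_d\mid\Gamma_j]$.

The layer has $O(\ell d)$ edges, so $\|U_d\|_\infty\lesssim\ell$. Its terms are energy-like with radius $d/2$, so the product of two of them has mean $O((d+|e-f|)^{-2})$. Only $O(td)$ edges of the layer lie within distance $t\ge d$ of a given one, and therefore $\|U_d\|_2^2\lesssim\ell d$. Hence $\|U_d\|_4\lesssim\ell^{3/4}d^{1/4}$, and summing over $d$ proves the first claim.

For an edge $e$ touching $b$, at distance $d_e$ from the grid, (8) and (9) give

$$\mathbb E[\varepsilon_eH_b]=\tfrac4\pi\ln\ell+O\Big(\ln\frac{2\ell}{1+d_e}\Big).$$

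There are $2\ell^2+O(\ell)$ such edges, and the errors sum to $O(\ell^2)$. Thus $\mathbb EH_b^2-\mathbb Eh_b^2=\frac8\pi\ell^2\ln\ell+O(\ell^2)$. Sum over the $n/\ell^2$ cells. ∎

### 4.2. A sparse sample in one cell

The next lemma uses a second-moment computation of the kind made for the random-field Ising model in [16].

**Lemma 4.2.** There is $\delta_0\in(0,1)$ with the following property. Let $b$ be a rectangle with sides at most $\ell$ and any boundary spins $\tau$. Reveal each spin of $b$ independently with probability $p$, where $\delta=p\ell^{7/4}\le\delta_0$, and call the result $y$. Every function $w$ of the spins with $\mathbb E^\tau w=0$ satisfies

$$\big\|\mathbb E^\tau[w\mid y]\big\|_2\lesssim\delta^{1/12}\|w\|_4,$$

with both norms taken under $\mathbb E^\tau$.

*Proof.* Put $y_x=s_x$ at revealed sites and $y_x=0$ elsewhere. Given $s$, the vector $y$ has density $\prod_x(1+y_xs_x)$ with respect to the law in which the revealed signs are fair coins. Let $s'$ be an independent copy of $s$, and let $\Psi=\prod_x(1+ps_xs'_x)$. The Cauchy–Schwarz inequality under the fair-coin law gives

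$$\big\|\mathbb E^\tau[w\mid y]\big\|_1^2\le\mathbb E^\tau[w(s)w(s')\Psi]\le\|w\|_2^2\,\|\Psi-1\|_2.\tag{10}$$

Expanding the products, we find $\mathbb E^\tau\Psi\ge1$ and

$$\mathbb E^\tau\Psi^2\le(1+p^2)^{|b|}\sum_{A\subset b}(2p)^{|A|}\Big(\mathbb E^\tau\prod_{x\in A}s_x\Big)^2.$$

By (4), we must sum $\prod_id_{x_i}^{-1/4}$ over $k$-tuples of distinct sites. Let each site point to its nearest companion, choosing the least index in a tie, or to $b^c$ if that is nearer. There are at most $k^k$ patterns, and all their cycles have length two. Fix a pattern and sum out the sites from the leaves inwards. A site outside the cycles contributes $O(\ell^{7/4})$, and a cycle contributes $\sum_{x\ne x'}|x-x'|^{-1/2}\lesssim\ell^{7/2}$.

The sum over $A$ is therefore at most $1+\sum_{k\ge1}(C\delta)^kk^k/k!=1+O(\delta)$ when $\delta_0$ is small. Also $p^2|b|\le\delta^2$. So $\|\Psi-1\|_2\lesssim\delta^{1/2}$, and the lemma follows from (10) and $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. ∎

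### 4.3. The upper bound

Let $m\ge n^{1/8}$ and $p=\min(1,2m/n)$. Order the sites uniformly at random. Let $S$ consist of the first $m$, and let $S^+$ consist of the first $\operatorname{Bin}(n,p)$, so that sites belong to $S^+$ independently. Let $J\ge2$ be the least index with $p\ell_J^{7/4}\le\delta_0$ or $\ell_J\le1$. Then $\ell_J\asymp(n/m)^{4/7}$.

Let $\mathcal G$ be generated by $S$, $S^+$ and the spins on $S^+\cup\Gamma_J$, and let $\mathcal G'$ also contain the spins on $S$.

**Proposition 4.3.** For $n^{1/8}\le m\le n$, both $\mathbb E[H\mid\mathcal G]$ and $\mathbb E[H\mid\mathcal G']$ have variance

$$\frac{32}{7\pi}\,n\ln\frac m{n^{1/8}}+O(n).$$

In particular this is an upper bound for $I_n(m)$.

*Proof.* The two conditional means agree when $S\subset S^+$, which fails with probability at most $e^{-m/4}$. Their distance in $L^2$ is therefore $O(1)$, and it suffices to treat $\mathcal G$.

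Write $H-\mathbb E[H\mid\Gamma_J]=\sum_jW_j$, summed over $j\ge J$ with $\ell_j>1$, where

$$W_j=\sum_{b\text{ of level }j}w_b,\qquad w_b=\mathbb E[H_b\mid\Gamma_{j+1}]-h_b.$$

The first term of $w_b$ is a sum of at most four variables $h_{b'}$ of level $j+1$ and $O(\ell_j)$ edge terms. Lemma 4.1 gives

$$\|w_b\|_4\lesssim\ell_j.\tag{11}$$

Given $\Gamma_j$, the cells and their parts of $S^+$ are independent, and each $w_b$ is centred. Lemma 4.2 therefore yields

$$\big\|\mathbb E[W_j\mid\mathcal G]\big\|_2^2\le\big\|\mathbb E[W_j\mid\mathcal G,\Gamma_j]\big\|_2^2\lesssim n\,(p\ell_j^{7/4})^{1/6}.$$

The norms sum geometrically to $O(\sqrt n)$. By orthogonality, (2) and Lemma 4.1,

$$\operatorname{Var}\mathbb E[H\mid\mathcal G]=\operatorname{Var}\mathbb E[H\mid\Gamma_J]+O(n)=\tfrac8\pi\,n\ln(L/\ell_J)+O(n).$$

Finally, $L/\ell_J\asymp(m/n^{1/8})^{4/7}$, and $Y$ is $\mathcal G'$-measurable. ∎

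## 5. Fusion of block spins

For the lower bound we need a substitute for the energy that a sparse sample can estimate. Set

$$\eta_x=\frac12\sum_{y\sim x}s_xs_y,\qquad F_x=\sum_{\substack{y,z\in B_r(x)\\y\ne z}}s_ys_z.$$

Then $H=\sum_x\eta_x$, and $F_x$ is the squared magnetisation of a block, minus a constant.

### 5.1. The transfer matrix

We recall the free-fermion formalism [10, 17] on the strip with columns $-N,\dots,N$ and free sides. With Pauli matrices $\sigma^x,\sigma^y,\sigma^z$, let

$$T\propto e^{\frac{\beta_c}2\sum\sigma^z_j\sigma^z_{j+1}}\;e^{\beta_c\sum\sigma_j^x}\;e^{\frac{\beta_c}2\sum\sigma^z_j\sigma^z_{j+1}},\qquad\|T\|=1.$$

Let $\Omega$ be its positive unit eigenvector, let $\Pi$ project onto $\Omega^\perp$, and put $O(t)=T^{-t}OT^t$. The spin at $(j,t)$ is represented by $\sigma^z_j(t)$. A polynomial $G$ in the spins is represented by the operator $\hat G$ in which each product is ordered with later times on the left. Its mean in the strip is $\langle\Omega,\hat G\Omega\rangle$.

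Define anticommuting operators

$$\gamma_{2j}=\Big(\prod_{i<j}\sigma_i^x\Big)\sigma_j^z,\qquad\gamma_{2j+1}=\Big(\prod_{i<j}\sigma_i^x\Big)\sigma_j^y,\qquad\gamma(g)=\sum_lg_l\gamma_l,$$

so that $\|\gamma(g)\|\le2\|g\|_2$. Since $\sigma^x_j=\mathrm i\gamma_{2j}\gamma_{2j+1}$ and $\sigma^z_j\sigma^z_{j+1}=\mathrm i\gamma_{2j+1}\gamma_{2j+2}$,

$$T\gamma(g)T^{-1}=\gamma(Mg),\qquad M=e^{\beta_cA_1}e^{2\beta_cA_0}e^{\beta_cA_1}.$$

Here $A_0$ and $A_1$ act by $(g_l,g_{l+1})\mapsto(\mathrm ig_{l+1},-\mathrm ig_l)$ on the pairs with $l$ even and $l$ odd respectively. The matrices $M^{\pm1}$ are positive definite, uniformly bounded and of range three. If $g_\nu$ are the orthonormal eigenvectors of $M$ with eigenvalues $e^{\omega_\nu}>1$, then $b_\nu=\gamma(g_\nu)/\sqrt2$ are fermionic annihilation operators, $T=\exp(-\sum\omega_\nu b_\nu^*b_\nu)$ and $b_\nu\Omega=0$.

For $i\in\{0,1\}$ and $|k|\le\pi$, let $u_i^k$ have entry $e^{\mathrm ikj}$ at $2j+i$ and vanish on the other parity. On the infinite line, $M$ acts on the span of $u_0^k,u_1^k$ by a positive definite matrix with determinant $1$ and trace $4-2\cos k$. Its eigenvalues are $e^{\pm\omega(k)}$, where $\cosh\omega(k)=2-\cos k$, so $\omega(k)\asymp|k|$. Define

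$$[g]=\max\big\{|(M^vg)_l|:\ |v|\le2r,\ |l|\le50r\big\}.$$

For large $N$, it follows that

$$[u_i^k]\le e^{2r\omega(k)},\qquad[u_i^k-u_i^0]\lesssim r|k|\,e^{2r\omega(k)}.\tag{12}$$

An operator is even or odd according as it commutes or anticommutes with $\prod_j\sigma^x_j$. Put $D_gO=\gamma(g)O\mp O\gamma(g)$, with the minus sign for even $O$. Then $D_gD_h=-D_hD_g$. We abbreviate $D=D_{u_0^0}D_{u_1^0}$.

Call an operator *local* if it acts on a fixed interval of columns and does not depend on $N$. Each of the three factors of $T$ is a product of commuting local terms, so $\hat F_0$ and $\hat\eta_0$ are local. An even local $O$ is a polynomial in the $\gamma_l$ of its interval. Its iterated derivatives are polynomials in the same $\gamma_l$ and depend only on the corresponding entries of the vectors $g$.

For local $O$, the limit $\langle O\rangle=\lim_N\langle\Omega,O\Omega\rangle$ exists and is translation invariant. Indeed, $\langle\Omega,OT\Omega\rangle$ is the strip mean of the ratio $(OT)(\tau,\tau')/T(\tau,\tau')$, a fixed local function of two consecutive rows $\tau,\tau'$, and the strip measures converge to $\mu$.

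### 5.2. Two operator estimates

**Lemma 5.1.** Let $G=\sum c_{yz}s_ys_z$, summed over distinct $y,z\in B_r$, with $|c_{yz}|\le1$. For $q\le4$ and large $N$,

$$\big\|T^{2r}\,(D_{g_1}\cdots D_{g_q}\hat G)\,T^{2r}\big\|\lesssim r^{15/4+q/2}\prod_i[g_i].$$

*Proof.* A *word of order $q$* is a time-ordered product of two spin letters $\sigma^z_j(t)$, with $(j,t)\in B_r$, and $q$ fermion letters $\gamma(h)(v)$. We require that $|v|\le2r$, that $\|h\|_2\le1$, and that $h$ is supported in $[-\rho_q,\rho_q]$, where $\rho_q=10(q+1)r$.

Let $W$ be a word of order $q\le3$. We express $D_gW$ through words of order $q+1$. Let $\chi_+$ vanish up to $\rho_q$, equal $1$ from $\rho_q+r$, and be linear in between. Put $\chi_-(l)=\chi_+(-l)$ and $\chi_0=1-\chi_+-\chi_-$. For each of the three cutoffs set $Z_v^\bullet=\gamma(\chi_\bullet M^vg)(v)$. Then $\gamma(g)=Z_v^-+Z_v^0+Z_v^+$ for every $v$, so

$$D_gW=\sum_{\bullet\in\{-,0,+\}}\big(Z^\bullet_{2r}W-(-1)^qWZ^\bullet_{-2r}\big).$$

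The two terms with $\chi_0$ are words of order $q+1$, with coefficients $O(r^{1/2}[g])$.

The operator $Z_v^+$ anticommutes with every letter of $W$ at time $v$. The operator $Z_v^-$ anticommutes with the fermion letters at time $v$ and commutes with the spin letters at that time. Move $Z^\pm$ through $W$ from left to right, lowering its time one unit at a time. Since there are two spin letters, the total sign is $(-1)^q$ in both cases, and the final term cancels. What remains is one insertion, for each $-2r\le v<2r$, of

$$Z^\pm_{v+1}-Z^\pm_v=\gamma\big(M^{-1}(\chi_\pm M-M\chi_\pm)M^vg\big)(v).$$

The vector here has entries $O([g]/r)$ and is supported within distance six of the interval on which $\chi_\pm$ varies. Its norm is $O(r^{-1/2}[g])$.

Thus $D_gW$ is a sum of words with one new letter. There are at most three for each time $v$ of that letter, with coefficients $O(r^{1/2}[g]\pi_v)$, where $\pi_{\pm2r}=1$ and $\pi_v=1/r$ otherwise.

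It remains to bound a word. Each entry of $T^d\sigma_j^zT^d$ is the corresponding entry of $T^{2d}$ times the mean of a spin given the two rows at distance $d$. Since $T$ has positive entries, the one-point bound gives $\|T^d\sigma^z_jT^d\|\lesssim(1+d)^{-1/8}$ for $d\le r$.

The product $T^{2r}WT^{2r}$ contains only non-negative powers of $T$. Give each spin letter $\lfloor d/2\rfloor$ of them on either side, where $d$ is the smaller of $r$ and its distance in time from the other letters. If the spins have times $t,t'$ and the fermions have times $v_i$, we obtain

$$\|T^{2r}WT^{2r}\|\lesssim(1+|t-t'|)^{-1/4}+\sum_i\big((1+|v_i-t|)^{-1/4}+(1+|v_i-t'|)^{-1/4}\big).$$

Now $\sum_v\pi_v\lesssim1$ and $\sum_v\pi_v(1+|v-t|)^{-1/4}\lesssim r^{-1/4}$. After $q$ derivatives, one pair of spins therefore contributes at most a constant times $r^{q/2}(1+|t-t'|)^{-1/4}\prod_i[g_i]$. Summing over the pairs completes the proof. ∎

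For an even local operator define the seminorm $|O|_R=\limsup_N\|\Pi T^RO\Omega\|$.

**Lemma 5.2.** Let $O$ be even and local, let $R\ge4r$, and consider the bound

$$\big\|T^{2r}(D_{g_1}\cdots D_{g_q}O)T^{2r}\big\|\le\Lambda\,r^{(q-2)/2}\prod_i[g_i]\quad\text{for all }g_i\text{ and large }N.$$

If it holds for $q=2$, then $|O|_R\lesssim\Lambda/R$. If it holds for $q=2$ and $q=4$, and $\langle DO\rangle=0$, then $|O|_R\lesssim\Lambda r/R^2$.

*Proof.* The vector $\psi=T^RO\Omega$ has an even number of particles, so $\Pi\psi$ has at least two. Hence $\|\Pi\psi\|^2\le\sum_{\nu,\nu'}\|b_\nu b_{\nu'}\psi\|^2$. Since $b_\nu T^R=e^{-R\omega_\nu}T^Rb_\nu$ and $b_\nu\Omega=0$, this gives

$$\|\Pi\psi\|^2\le\sum_{\nu,\nu'}e^{-2R(\omega_\nu+\omega_{\nu'})}\big\|T^R(D_{g_\nu}D_{g_{\nu'}}O)\Omega\big\|^2.$$

Extend both sums to all eigenvectors of $M$, weighted by the eigenvalues of $e^{-2R|\ln M|}$. By locality, the result is a quadratic expression in finitely many entries of this matrix, with coefficients bounded uniformly in $N$. As $N\to\infty$, $M$ converges strongly to its version on the infinite line, where $|\ln M|$ is the Fourier multiplier $\omega(k)$. Therefore

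$$|O|_R^2\le\sum_{i,i'}\iint e^{-2R(\omega(k)+\omega(k'))}\limsup_N\big\|T^R(D_{u_i^k}D_{u_{i'}^{k'}}O)\Omega\big\|^2\,dk\,dk'.\tag{13}$$

For any operator $W$ we have $\|T^RW\Omega\|\le\|T^{2r}WT^{2r}\|$. By (12), the integrand is at most $\Lambda^2e^{-R(\omega(k)+\omega(k'))}$, and the first claim follows.

For the second, apply the first claim to $DO$, which satisfies its hypothesis with $\Lambda r$ in place of $\Lambda$. Since $\langle DO\rangle=0$, we get $\limsup_N\|T^R(DO)\Omega\|\lesssim\Lambda r/R$. Next write

$$D_{u_i^k}D_{u_{i'}^{k'}}O=D_{u_i^0}D_{u_{i'}^0}O+D_{u_i^k-u_i^0}D_{u_{i'}^{k'}}O+D_{u_i^0}D_{u_{i'}^{k'}-u_{i'}^0}O.$$

By antisymmetry the first term is $0$ or $\pm DO$. So (12) and (13) give

$$|O|_R^2\lesssim\Lambda^2r^2\iint e^{-R(\omega(k)+\omega(k'))}\big(R^{-2}+k^2+k'^2\big)\,dk\,dk'\lesssim\frac{\Lambda^2r^2}{R^4}.\qquad∎$$

### 5.3. The fusion estimate

**Theorem 5.3 (Lattice fusion).** The limit

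$$a_r=\lim_{R\to\infty}\frac{\pi}{8\ln R}\sum_{|z|\le R}\operatorname{Cov}_\mu(F_0,\eta_z)\tag{14}$$

exists. There is $r_0$ such that, for all $r\ge r_0$, we have $a_r\asymp r^{19/4}$, and the field $X_x=\eta_x-F_x/a_r$ satisfies

$$\big|\operatorname{Cov}_\mu(X_0,X_z)\big|\lesssim\frac{r^2}{|z|^4}\qquad(|z|\ge8r).\tag{15}$$

*Proof.* Let $G,G'$ be real linear combinations of $F$ and $\eta$. They have the symmetries of the square, so their operators are self-adjoint and we may assume that $z=(z_1,z_2)$ has $z_2=|z|\ge8r$. With $R=\lfloor|z|/2\rfloor$,

$$\operatorname{Cov}_\mu(G_0,G'_z)=\lim_N\big\langle\Pi T^R\hat G'_{(z_1,0)}\Omega,\ \Pi T^{z_2-R}\hat G_0\Omega\big\rangle.\tag{16}$$

The two lemmas apply equally to horizontal translates, since the choice of central column plays no role as $N\to\infty$.

By Lemma 5.1 with $r=1$, the operator $\hat\eta_0$ satisfies the bounds of Lemma 5.2 with $\Lambda=O(1)$. In particular $|\hat\eta_0|_R\lesssim1/R$. If $\langle D\hat\eta_0\rangle$ were zero, (16) would give $\operatorname{Cov}_\mu(\eta_0,\eta_z)=O(|z|^{-4})$. This is impossible, because (9) implies

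$$\sum_{|z|\le R}\operatorname{Cov}_\mu(\eta_0,\eta_z)=\tfrac8\pi\ln R+O(1).\tag{17}$$

We may therefore set $a_r=\langle D\hat F_0\rangle/\langle D\hat\eta_0\rangle$. This ratio is real, because $\gamma(u_1^0)$ is a purely imaginary matrix and everything else is real. Lemma 5.1 gives $|a_r|\lesssim r^{19/4}$. The second part of Lemma 5.2 now applies with $\Lambda\asymp r^{19/4}$, and

$$|\hat F_0-a_r\hat\eta_0|_R\lesssim r^{23/4}/R^2\qquad(R\ge4r).\tag{18}$$

By (16), $\operatorname{Cov}_\mu(F_0-a_r\eta_0,\eta_z)=O_r(|z|^{-3})$. Together with (17) this proves (14), and the Griffiths inequality shows that $a_r\ge0$.

For the lower bound on $a_r$, take $R=\lambda r$ with an integer $\lambda\ge4$. Then $|\hat F_0|_R^2=\operatorname{Cov}_\mu(F_0,F_{(0,2R)})$ is a sum of non-negative covariances of pairs of spins. For pairs in the two rescaled blocks with $d_{12},d_{34}\ge1/2$, the right side of (3) is at least $1+c\lambda^{-2}$. Fatou's lemma gives $\liminf_r r^{-15/2}|\hat F_0|_R^2\gtrsim\lambda^{-2}$. So, for each $\lambda$ and all large $r$, (18) yields

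$$\frac{c\,r^{15/4}}\lambda\le|\hat F_0|_R\le\frac{Ca_r}{\lambda r}+\frac{Cr^{15/4}}{\lambda^2}.$$

Fixing a large $\lambda$ gives $a_r\gtrsim r^{19/4}$ for $r\ge r_0$. Finally, (15) follows from (16) and (18) on dividing by $a_r^2$. ∎

## 6. The information law

For $m\ge n^{1/8}$, choose $r=\max\big(r_0,\lfloor(n/m)^{4/7}/100\rfloor\big)$, and let $K_r(u)=(2r+1-|u_1|)_+(2r+1-|u_2|)_+$. Define

$$Q=\frac1{a_r}\sum_xF_x=\frac1{a_r}\sum_{y\ne z}K_r(y-z)s_ys_z,\qquad\widehat Q=\frac{n(n-1)}{m(m-1)}\cdot\frac1{a_r}\sum_{\substack{y,z\in S\\y\ne z}}K_r(y-z)s_ys_z.$$

The statistic $\widehat Q$ is a function of $Y$, and its mean given the configuration is $Q$.

**Theorem 6.1 (Information law).** For the critical Ising model on the square torus, uniformly in $1\le m\le n$,

$$I_n(m)=\frac{32}{7\pi}\,n\ln^+\frac m{n^{1/8}}+O(n).$$

For $m\ge n^{1/8}$ we also have

$$\mathbb E\operatorname{Var}\Big(\frac Hn\,\Big|\,Y\Big)=\frac{32}{7\pi}\,\frac{\ln(n/m)}n+O\Big(\frac1n\Big),\qquad\operatorname{Var}\big(\mathbb E[H\mid Y]-\widehat Q\big)=O(n).$$

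*Proof.* Let $m\ge n^{1/8}$. We first compute $\operatorname{Var}(H-Q)=n\sum_z\operatorname{Cov}(X_0,X_z)$.

By (4), $|F_x^{(x,2r)}|\lesssim r^{15/4}$, so $X_x-\mu[X_x]$ is energy-like at $(x,r)$. For $|z|\ge8r$, (8) and (15) give

$$|\operatorname{Cov}(X_0,X_z)|\lesssim\frac{r^2}{|z|^4}+\frac1{|z|L},$$

and these terms sum to $O(1)$.

For $|z|<8r$ we expand $X$. The terms $\operatorname{Cov}(\eta_0,\eta_z)$ sum to $\frac8\pi\ln r+O(1)$ by (9). The Lebowitz inequality [18] and (4) give $\operatorname{Var}F_0\lesssim r^{15/2}$, so the terms $a_r^{-2}\operatorname{Cov}(F_0,F_z)$ sum to $O(1)$.

For the mixed terms, take distinct $y,y'\in B_r$ and an edge $e$ in $B_{9r}$. Put $u=|y-y'|$ and $d=1+\operatorname{dist}(e,\{y,y'\})$. Condition on the boundaries of disjoint boxes, with radius of order $d$ about $e$ and of order $\min(u,d)$ about $y$ and $y'$. This gives $|\operatorname{Cov}(s_ys_{y'},\varepsilon_e)|\lesssim(u^{-1/4}+d^{-1/4})/d$. The sum over $e,y,y'$ is $O(r^{19/4})=O(a_r)$. Altogether,

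$$\operatorname{Var}(H-Q)=\tfrac8\pi\,n\ln r+O(n).\tag{19}$$

We next bound the sampling error. Fix the spins and put $g_{yz}=2K_r(y-z)s_ys_z/a_r$ for each unordered pair. Let $p_k$ be the probability that $k$ given sites lie in $S$. For two pairs sharing $j$ sites, the covariance of their inclusion indicators, divided by $p_2^2$, is $c_j=p_{4-j}/p_2^2-1$. Hence

$$\operatorname{Var}(\widehat Q\mid s)=c_0Q^2+(c_1-c_0)\sum_y\Big(\sum_{z\ne y}g_{yz}\Big)^2+(c_2-2c_1+c_0)\sum_{\{y,z\}}g_{yz}^2.$$

Here $c_0\le0$, $0\le c_1-c_0\lesssim n/m$ and $c_2-c_0\lesssim(n/m)^2$. By (4), $\mathbb E\big(\sum_{z\ne y}K_r(y-z)s_z\big)^2\lesssim r^{31/4}$, and $\sum_uK_r(u)^2\lesssim r^6$. Since $r^{7/4}\asymp n/m$,

$$\mathbb E(\widehat Q-Q)^2\lesssim n\Big(\frac nm\,r^{-7/4}+\frac{n^2}{m^2}\,r^{-7/2}\Big)\lesssim n.$$

The error $\widehat Q-Q$ is orthogonal to every function of the spins. So (19) gives

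$$\mathbb E\operatorname{Var}(H\mid Y)+\operatorname{Var}\big(\mathbb E[H\mid Y]-\widehat Q\big)=\operatorname{Var}(H-\widehat Q)=\frac{32}{7\pi}\,n\ln\frac nm+O(n).$$

By (1), (2) and Proposition 4.3, the first term on the left is at least $\frac{32}{7\pi}n\ln(n/m)-O(n)$. All three claims follow for $m\ge n^{1/8}$. For smaller $m$, monotonicity gives $0\le I_n(m)\le I_n(\lceil n^{1/8}\rceil)=O(n)$. ∎

**Corollary 6.2.** If $\ln m/\ln n\to\theta\in[0,1]$, then $I_n(m)/I_n(n)\to\max\big(0,(8\theta-1)/7\big)$.

*Proof.* Divide by $I_n(n)=\frac4\pi n\ln n+O(n)$. ∎

## 7. Certification of the temperature

For dependent data, Fisher information need not determine the power of a test. Here it does. Write $v_n=\operatorname{Var}H$ and $\Delta_n=(\widehat Q-\mathbb E\widehat Q)/\sqrt{v_n}$.

**Theorem 7.1 (Local normality).** Suppose that $\ln m/\ln n\to\theta\in(1/8,1]$, and let $\varrho=(8\theta-1)/7$. At $\beta_c$, $\Delta_n$ converges in law to $\mathcal N(0,\varrho)$. For each fixed $h$, the log-likelihood ratio of $Y$ for $\beta_c+h/\sqrt{v_n}$ against $\beta_c$ is

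$$h\Delta_n-\tfrac12\varrho h^2+o(1)\quad\text{in probability under }\beta_c.$$

*Proof.* Let $\tilde H=(H-\mathbb EH)/\sqrt{v_n}$. Since $v_n^{-1/2}=o(1/L)$, integrating (2) twice gives $\mathbb Ee^{h\tilde H}\to e^{h^2/2}$ for every real $h$. In particular $\tilde H$ is asymptotically standard normal.

Put $U=\mathbb E[\tilde H\mid\mathcal G]$, $U'=\mathbb E[\tilde H\mid Y]$ and $V=\tilde H-U$. By Proposition 4.3 and Theorem 6.1, the variables $U$, $U'$ and $\Delta_n$ differ by $o(1)$ in $L^2$, and $\mathbb EV^2\to1-\varrho$.

We show that $V$ is asymptotically normal given $\mathcal G$. Write $\ell=\ell_J$ and $k=n/\ell^2$, which grows like a positive power of $n$ because $\theta>1/8$. Then $\sqrt{v_n}\,V$ is the sum of the variables $V_b=H_b-\mathbb E[H_b\mid\mathcal G]$ over at most $k$ cells of level $J$, and these are independent given $\mathcal G$.

The variable $H_b-h_b$ is a sum over $O(\ln n)$ levels. Each level is a sum of conditionally independent centred terms $w_{b'}$, whose fourth moment is at most $3(\sum\|w_{b'}\|_4^2)^2\lesssim\ell^4$ by (11). Hence $\|V_b\|_4\lesssim\ell\ln n$, and $v_n^{-2}\sum_b\mathbb EV_b^4\to0$.

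Let $\xi_b=\operatorname{Var}(V_b\mid\mathcal G)/\ell^2$, so that $\mathbb E\xi_b^2\lesssim\ln^4n$. Truncating $\xi_b$ at $\ln^5n$ changes it by $o(1)$ in $L^1$. The truncated variable depends only on $S^+\cap b$ and on the spins in and around $b$, and it is even in the spins. By Lemma 3.1, two such variables at distance $d\ge\ell$ have covariance $O((\ell/d)\ln^{10}n)$. Their sum divided by $k$ has variance $O(k^{-1/2}\ln^{10}n)=o(1)$. Thus

$$\operatorname{Var}(V\mid\mathcal G)=\frac n{v_n}\cdot\frac1k\sum_b\xi_b\to1-\varrho\quad\text{in probability}.$$

By Lyapunov's theorem, the conditional law of $V$ converges in probability to $\mathcal N(0,1-\varrho)$.

It follows that $\mathbb Ee^{\mathrm it\tilde H}=e^{-(1-\varrho)t^2/2}\,\mathbb Ee^{\mathrm itU}+o(1)$, so $U$ and $\Delta_n$ converge to $\mathcal N(0,\varrho)$. By the Jensen and Cauchy–Schwarz inequalities, every fixed exponential moment of $U$, $U'$ and $V$ is bounded. Therefore

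$$\mathbb E[e^{h\tilde H}\mid\mathcal G]-e^{hU'+(1-\varrho)h^2/2}\to0\quad\text{in }L^1.$$

The same holds with $\mathcal G'$, because the event $S\not\subset S^+$ is independent of the spins and has vanishing probability. Conditioning on $Y$ and dividing by $\mathbb Ee^{h\tilde H}$ gives the likelihood ratio of $Y$, and the theorem follows. ∎

By the Neyman–Pearson lemma and Le Cam's third lemma, the best test of level $\alpha$ against $\beta_c+h/\sqrt{v_n}$ has limiting power $\Phi(|h|\sqrt\varrho-z_{1-\alpha})$, and a one-sided threshold on $\widehat Q$ attains it. A sample of $\sqrt n$ spins thus matches the power of the census when the shift in $\beta$ is larger by the factor $\sqrt{7/3}\approx1.53$.

## 8. Discussion

The observer must know where the sampled spins lie, since $\widehat Q$ weights pairs by their separation. The results are local at the critical point. In particular, the posterior variance in Theorem 6.1 assumes that the configuration is critical, and Theorem 7.1 concerns shifts of order $(n\ln n)^{-1/2}$.

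We have not identified the term of order $n$. For $m=O(n^{1/8})$ the theorem says only that $I_n(m)=O(n)$, and our bound on the error in Corollary 6.2 decays only logarithmically. Sampling is uniform throughout, and we do not know whether a designed or adaptive choice of sites can exceed the fraction $(8\theta-1)/7$. Section 5 relies on free fermions, so the proof does not extend directly to other critical models.

## 9. Conclusion

At the critical point of the two-dimensional Ising torus, a uniform sample of $n^\theta$ spins with $\theta>1/8$ keeps a limiting fraction $(8\theta-1)/7$ of the Fisher information about the temperature. The lost part belongs to lengths below $(n/m)^{4/7}$. The remainder is recovered, up to $O(n)$, by summing estimates of squared block magnetisations at that length.
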